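# Testing Homogeneity of Conditional Distributions Beyond the Root-$n$ Product Rate: A Multiscale Statistic Based on Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhao (2026) compare two conditional distributions using a fitted group classifier and a fitted flow-matching vector field. Their statistic is asymptotically standard normal when the product of the two $L^4$ estimation errors is $o_p(n^{-1/2})$. We study how far this condition can be relaxed. For a Gaussian source and any $\kappa>0$, we construct a randomized multiscale statistic whose null limit is standard normal when the response has finite variance and the product of the errors is $o_p(n^{-\kappa})$.

We measure power by a weighted squared $L^2$ distance between the two vector fields. The alternatives are supported on the unit cube and satisfy a mean-square Hölder condition of order $\beta\le1$ in the $d_x$ covariates. The $d_y$-dimensional response need not have a density. Suppose that $d_y\ge3$ and $q=2d_y+d_x/\beta\ge9$. With $\kappa=1/4+3/(4q)$, the test detects all distances of larger order than $n^{-3/q}$. For balanced samples and black-box fits, both exponents are sharp. No test detects a smaller order, even if both nuisance functions are known, and no test attains this order if a product error of larger order is allowed. In the same setting, we find the optimal separation exponent for every $\kappa\ge2/(q-3)$.

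## 1 Introduction

Many comparisons between two populations concern the law of a response given covariates, while the covariate distributions are allowed to differ. Suppose that we observe independent samples of sizes $n_1$ and $n_2$ from random pairs $(Y^{(1)},X^{(1)})$ and $(Y^{(2)},X^{(2)})$ in $\mathbb R^{d_y}\times\mathbb R^{d_x}$. Assume that the covariate distributions have Lebesgue densities and are mutually absolutely continuous. We wish to test

$$
H_0:\ P_{Y^{(1)}\mid X^{(1)}}(\cdot\mid x)=P_{Y^{(2)}\mid X^{(2)}}(\cdot\mid x)\ \text{ for $P_{X^{(1)}}$-almost every }x
$$

against its negation. Without further restrictions, no valid test has nontrivial power [Shah and Peters (2020); Lee, Cha and Kim (2024)]. Existing tests therefore rely on estimates of nuisance functions, such as density ratios [Hu and Lei (2024)] or conditional generators [Gao et al. (2026)].

The closest work to ours is Zhu and Zhao (2026). They multiply a classification residual by a flow-matching residual and insert the result into the cross $U$-statistic of Kim and Ramdas (2024). With $n=n_1+n_2$, their main theorem gives a standard normal null limit when the product of the two estimation errors is $o_p(n^{-1/2})$. Other recent orthogonalized kernel tests also control nuisance bias at the root-$n$ scale [Jain and Luedtke (2026); Escanciano (2026); Leman et al. (2026)]. This accuracy is hard to obtain in high dimensions. Discarding evaluation data weakens the requirement, but it costs power. The relevant question is how much nuisance error can be tolerated while keeping the optimal detection rate.

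Optimal rates are known in several neighboring problems. Do Ba et al. (2011) use multiscale partitions for unconditional two-sample testing in Wasserstein distance. In high dimension $d$, their rate is $n^{-3/(2d)}$ up to logarithms. Neykov et al. (2023) use a multiresolution statistic to test conditional independence of scalar variables whose conditional laws vary smoothly. Unconditional tests based on flows are developed by Wang et al. (2026) and by English, Fukumizu and Suzuki (2026), and the latter establish a minimax rate. These works do not address the trade-off between nuisance error and power in the conditional problem.

### 1.1 Our contributions

We take the source distribution to be standard Gaussian. Our measure of separation is $D$, the squared $L^2$ norm of the conditional moment function tested by Zhu and Zhao. It dominates their kernel discrepancy up to a constant.

- For each $\kappa>0$, we construct a statistic with a standard normal null limit, and a Berry–Esseen bound, when the product error is $o_p(n^{-\kappa})$. The response needs only two moments. No nondegeneracy condition is required, and the asymptotic size is exactly $\alpha$.

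- Let $q=2\max(d_y,3)+d_x/\beta$. For alternatives on the unit cube with mean-square Hölder smoothness $\beta\le 1$ in the covariates, and under the same product condition, the power tends to one when
$$
D\gg n^{-\zeta},\qquad \zeta=\min\Big\{\frac3q,\ \frac{2+4\kappa}{q+1},\ \kappa\Big\}.
$$
Against a fixed alternative with finite variance, consistency of either one of the two fits is enough.

- For $d_y\ge3$, $q\ge9$ and balanced samples, we prove that $\zeta$ is the optimal exponent with black-box fits whenever $\kappa\ge2/(q-3)$. The best possible rate is $n^{-3/q}$, and the sharp product exponent for attaining it is
$$
\kappa_*=\frac14+\frac{3}{4q}\le\frac13 .
$$
The dimension conditions hold whenever $d_y\ge4$, or $d_y=3$ and $d_x\ge3$.

There is a computational price. Unlike the test of Zhu and Zhao, ours simulates from the fitted vector field, using at most one path per observation. It also requires $\kappa$ and $\beta$ as inputs.

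### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm under the pooled distribution defined below, with fitted functions held fixed. The density of $N(0,\sigma^2I)$ is $\varphi_\sigma$, and $\Phi$ is the standard normal distribution function. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. Throughout, $n_1/n$ converges to a limit in $(0,1)$. Positive constants $c,C$ may depend on this sequence, the dimensions, and the fixed parameters $\kappa,\beta,M$.

## 2 Background on Flow Matching

Let $A$ be Bernoulli with mean $n_1/n$. Draw $(Y,X)$ from the first population if $A=1$ and from the second otherwise. Independently draw $T\sim\operatorname{Unif}(0,1)$ and $Z_0\sim N(0,I_{d_y})$. Put $Z_t=(1-t)Z_0+tY$ and $W=(T,Z_T,X)$. The pooled flow-matching field [Lipman et al. (2023)] and the group probabilities are

$$
v(w)=\mathrm E[Y-Z_0\mid W=w],\qquad \pi(w)=\mathrm E[A\mid W=w],\qquad e(x)=\mathrm E[A\mid X=x].
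$$

Conditioning also on the group gives the fields $v^{(1)}$ and $v^{(2)}$. Under $H_0$, we have $\pi(t,z,x)=e(x)$.

Zhu and Zhao test whether the function

$$
g(w)=\operatorname{Cov}(A,Y-Z_0\mid W=w)=\pi(w)\{1-\pi(w)\}\{v^{(1)}(w)-v^{(2)}(w)\}
$$

vanishes. Their Theorems 3 and 4 give normal limits for the fold statistics and asymptotic size at most $\alpha$. They assume $4+\eta$ residual moments, a nondegenerate covariance operator, and $L^4$-consistent fits of $\pi$ and $v$ with product error $o_p(n^{-1/2})$. Their Theorem 5 gives consistency when $n\Delta_n\to\infty$ and the product error is $o(\sqrt{\Delta_n})$. Here $\Delta_n$ is the squared RKHS norm of $\mathrm E[g(W)K(W,\cdot)]$ for a fixed bounded kernel $K$.

It is convenient to index time by the noise level $\sigma=(1-t)/t$, so that

$$
Z_t/t=U_\sigma:=Y+\sigma Z_0 .
$$

A fitted field $\widehat v$ yields an approximate draw from the law of $U_\sigma$ given $X=x$. We use the stochastic localization form of diffusion sampling [Montanari (2023)]. For $s>0$ and $\theta\in\mathbb R^{d_y}$, set

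$$
\widehat y(s,\theta,x)=z+(1-t)\widehat v(t,z,x),\qquad t=\frac{\sqrt s}{1+\sqrt s},\quad z=\frac{t\theta}{s},
$$

and set $\widehat y(0,\cdot,\cdot)=0$. Draw $\xi\sim\operatorname{Unif}(0,1)$, and let $s_0=0$ and $s_l=\min\{(l-\xi)/n,\sigma^{-2}\}$ for $l\ge1$. Starting from $\widetilde\Theta_0=0$, iterate

$$
\widetilde\Theta_{l+1}=\widetilde\Theta_l+(s_{l+1}-s_l)\,\widehat y(s_l,\widetilde\Theta_l,x)+\sqrt{s_{l+1}-s_l}\;Z'_l \tag{1}
$$

with independent standard normal vectors $Z'_l$, until the grid reaches $\sigma^{-2}$. The output $\widetilde U_\sigma$ is $\sigma^2$ times the last iterate. We require only that $\widehat v$ be measurable.

## 3 Methodology

We measure the departure from $H_0$ by

$$
D=\mathrm E\|g(W)\|^2=\mathrm E\big[\pi(W)^2\{1-\pi(W)\}^2\|v^{(1)}(W)-v^{(2)}(W)\|^2\big].
$$

By Jensen's inequality, $\Delta_n\le D\sup_wK(w,w)$. Define

$$
\varepsilon=A-e(X),\qquad f_\sigma(u,x)=\mathrm E[\varepsilon\mid U_\sigma=u,X=x],\qquad F(\sigma)=\mathrm E f_\sigma(U_\sigma,X)^2 .
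$$

The following identity is a quantitative form, for the Gaussian source, of the characterization in Zhu and Zhao. It is a quadratic analogue of the classical relations between divergence and estimation error in Gaussian noise [Guo, Shamai and Verdú (2005)]. All proofs are in the Appendix.

**Theorem 1.** *If $\mathrm E\|Y\|<\infty$, then $F$ is nonincreasing and*

$$
D=\frac12\int_0^\infty F(\sigma)\,d\sigma .
$$

*In particular, $D=0$ if and only if $H_0$ holds.*

Thus we can detect a difference between the fields by searching, at each noise level, for regions where $\varepsilon$ has nonzero mean. The fitted field will serve to cancel the bias caused by estimating $e$.

**Scales.** Fix $\kappa>0$ and $\beta\in(0,1]$. Let $q$ and $\zeta$ be as in Section 1.1, and put

$$
\rho_n=n^{-\zeta},\qquad J=\lceil\log_2(1/\rho_n)\rceil .
$$

Let $a\ge2$ be an integer depending only on $d_y$, chosen in the proof of Lemma 6. For $0\le j\le J$, define noise levels and probabilities by

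$$
\sigma_j=2^{-j-a},\qquad \omega_j\propto(1+j)^{-2}+(1+J-j)^{-2},\qquad \sum_j\omega_j=1 .
$$

Map each coordinate of $\mathbb R^{d_y}\times\mathbb R^{d_x}$ into $(0,1)$ by $\phi(s)=\frac12+\frac{s}{2(2+|s|)}$. Cut each transformed response axis into $2^{j+2a}$ equal intervals, and each transformed covariate axis into $\lceil\rho_n^{-1/(2\beta)}\rceil$ equal intervals. Let $\mathcal C_j$ be the resulting partition of the original space, and let $k_j$ be its number of cells. Cells at different levels are regarded as distinct. Set

$$
K_j=\max\big\{\min(k_j,n),\ \min(n^4\rho_n^q,\ 8^jn^2\rho_n^4)\big\},\qquad \gamma_c=\omega_jK_j^{-1/2}\quad(c\in\mathcal C_j).
$$

**Sample splitting.** Use half of each sample to fit $\widehat e$, with values in $[0,1]$, and $\widehat v$. Let $\mathcal T$ denote these data together with the training randomness. Draw $N=\lfloor n/4\rfloor$ independent Bernoulli$(n_1/n)$ labels $A_i$. For each label, take an unused observation $(Y_i,X_i)$ from the corresponding group. This conversion to independent triples follows Lee, Cha and Kim (2024). If either group is exhausted, set the final statistic to zero.

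**Real and simulated points.** Independently for each $i$, draw a level $j_i$ from $(\omega_j)$ and toss a fair coin. Define a point $U_i$ and a mark $\eta_i$ as follows.

- On heads, let $U_i=Y_i+\sigma_{j_i}Z_{0,i}$ with a fresh source draw $Z_{0,i}$, and let $\eta_i=A_i-\widehat e(X_i)$.
- On tails, generate $U_i$ by (1) with $x=X_i$ and $\sigma=\sigma_{j_i}$, and let $\eta_i=-\{A_i-\widehat e(X_i)\}$.

Assign $i$ to the cell of $\mathcal C_{j_i}$ that contains $(U_i,X_i)$. Under $H_0$, the opposite signs make the bias in each cell a product of two errors. Subtracting generated responses for this purpose is a familiar device in doubly robust testing [Zhang et al. (2024)].

**The statistic.** If cell $c$ receives $N_c$ indices, put $n_c=\lfloor N_c/2\rfloor$. Let $\mathbb L_c$ contain the first $n_c$ of them and $\mathbb R_c$ the next $n_c$. Summing over cells with $n_c\ge1$, define

$$
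S=\sum_c\frac{\gamma_c}{n_c}\sum_{i\in\mathbb L_c}\sum_{i'\in\mathbb R_c}\eta_i\eta_{i'},\qquad
\widehat V=\sum_c\frac{\gamma_c^2}{n_c^2}\sum_{i\in\mathbb L_c}\sum_{i'\in\mathbb R_c}\eta_i^2\eta_{i'}^2 .
$$

Each summand of $S$ is a cross $U$-statistic. Normalization by the cell count follows discrete closeness testing [Chan et al. (2014)]. With an independent $G\sim N(0,1)$, let

$$
\widehat Z=\frac{S+G}{\sqrt{1+\widehat V}},
$$

and reject when $\widehat Z>\Phi^{-1}(1-\alpha)$. The auxiliary variable $G$ keeps the variance away from zero when few cells contain two points.

## 4 Asymptotic theory

Write $R_n=\|\widehat e-e\|_4\,\|\widehat v-v\|_4$. The population distributions may depend on $n$.

**Assumption 1.** (i) $\sup_n\mathrm E\|Y\|^2<\infty$. (ii) $R_n=o_p(n^{-\kappa})$.

**Theorem 2 (Normal limit and size).** *Under $H_0$,*

$$
\sup_z\big|P(\widehat Z\le z\mid\mathcal T)-\Phi(z)\big|\le C\big\{n^{2\kappa}R_n^2+n^{-1/7}(1+\mathrm E\|Y\|^2)\big\}.
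$$

*If Assumption 1 also holds, then $\widehat Z\xrightarrow{d}N(0,1)$ and the rejection probability tends to $\alpha$.*

The theorem needs no smoothness or support condition, and $e$ need not be bounded away from zero or one.

Our classifier takes only $x$ as input, whereas that of Zhu and Zhao takes $w$. Under $H_0$ the two have the same target. If $\mathrm E[\|Y\|\mid X]\le b$, their fit $\widehat\pi$ can be converted without loss of rate. Put $t_0=1/(1+2b)$, and let $\widehat e(x)$ be a median of $\widehat\pi(T',(1-T')Z_0,x)$ with $T'\sim\operatorname{Unif}(0,t_0)$. For $t\le t_0$, the law of $Z_t$ given $X=x$ is within total variation distance $1/4$ of the law of $(1-t)Z_0$. Hence $|\widehat\pi(W)-e(x)|\ge|\widehat e(x)-e(x)|$ with conditional probability at least $t_0/4$. Under $H_0$, this gives $\|\widehat e-e\|_4\le(4/t_0)^{1/4}\|\widehat\pi-\pi\|_4$.

For uniform power, we restrict how the contrast $f(t,z,x)=\pi(t,z,x)-e(x)$ varies with $x$.

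**Assumption 2.** The pair $(Y,X)$ takes values in $[0,1]^{d_y+d_x}$. There is a measurable $H\ge0$ with $\mathrm EH(W)^2\le M^2$ such that

$$
|f(t,z,x)-f(t,z,x')|\le\|x-x'\|^\beta\{H(t,z,x)+H(t,z,x')\}
$$

for all $t\in(0,1)$, all $z$, and all $x,x'$ in a set of full covariate probability.

This is a mean-square Hölder condition in the sense of Hajłasz (1996). The inequality holds with constant $H$ if $\pi$ is $\beta$-Hölder in $x$ uniformly in $(t,z)$. The responses may be discrete or singular, and the covariate density may be arbitrarily rough.

**Theorem 3 (Power).** *We have $\widehat Z\xrightarrow{p}+\infty$, so that the power tends to one, in each of the following cases.*

*(i) Assumption 2 holds with fixed $M$, $D\gg n^{-\zeta}$, and $R_n=o_p(D)$. Since $\zeta\le\kappa$, the last condition follows from Assumption 1(ii).*

*(ii) The alternative is fixed, $\mathrm E\|Y\|^2<\infty$, and either $\|\widehat e-e\|_2\xrightarrow{p}0$ or $\|\widehat v-v\|_2\xrightarrow{p}0$.*

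Taking $\kappa=\max(\kappa_*,3/q)$, which never exceeds $3/7$, gives $\zeta=3/q$. Part (i) then covers alternatives outside the guarantee of Zhu and Zhao. Indeed, let $d_y\ge3$, $n_1=n_2$ and $n\ll k\ll n^{3/2}$. For every fixed bounded kernel, there are laws satisfying Assumption 2 with

$$
D\ge ck^{-2/q}\gg n^{-3/q}\qquad\text{and}\qquad n\Delta_n\le Cn/k\to0 . \tag{2}
$$

We do not claim the root-$n$ sensitivity of their test along a fixed direction. When the conditions of both tests hold, a Bonferroni combination retains both consistency guarantees.

We next turn to lower bounds, in the black-box framework of Balakrishnan, Kennedy and Wasserman (2023). Given functions $(\widehat e,\widehat v)$, define two classes.

- $\mathcal N(r)$ contains the null laws on the unit cube with $1/4\le e\le3/4$ and $R_n\le r$.
- $\mathcal A(\delta)$ contains the laws satisfying Assumption 2 with $D\ge\delta$ for which both fits are exact: $(e,v)=(\widehat e,\widehat v)$ almost everywhere.

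Call $(r_n,\delta_n)$ *infeasible* if there are deterministic fits $(\widehat e_n,\widehat v_n)$ such that every sequence of tests $\psi_n$, which may use these fits, satisfies

$$
\limsup_{n\to\infty}\Big\{\inf_{\mathcal A(\delta_n)}\mathrm E\psi_n-\sup_{\mathcal N(r_n)}\mathrm E\psi_n\Big\}\le0 .
$$

**Theorem 4 (Lower bounds).** *Let $d_y\ge3$, $n_1=n_2$ and $M>0$.*

*(i) If $\delta_n=o(n^{-3/q})$, then $(0,\delta_n)$ is infeasible.*

*(ii) If $r_n\gg n^{-\kappa_*}$, then $(r_n,\delta_n)$ is infeasible for some $\delta_n\gg n^{-3/q}$.*

*(iii) If $1/(2q)<\kappa<\kappa_*$ and $\zeta'>(2+4\kappa)/(q+1)$, then $(n^{-\kappa},n^{-\zeta'})$ is infeasible.*

If also $q\ge9$, then $2/(q-3)\le\kappa_*$, and Theorems 2–4 match as follows.

| Product error $o_p(n^{-\kappa})$ | Optimal separation in $D$ | Precision of the match |
|---|---|---|
| $\kappa\ge\kappa_*$ | $n^{-3/q}$ | exact order |
| $2/(q-3)\le\kappa<\kappa_*$ | $n^{-(2+4\kappa)/(q+1)}$ | exact exponent |

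In particular, it suffices for the optimal rate that each nuisance error be $o_p(n^{-1/6})$. For the dimensions $(d_x,d_y)=(100,3)$ in the simulations of Zhu and Zhao, and with $\beta=1$, the sharp product exponent is $\kappa_*=109/424\approx0.257$.

## 5 Conclusion

A root-$n$ product rate is not needed for a normally calibrated test that separates flow-matching vector fields at the optimal rate. Under Assumption 2, with $d_y\ge3$, $q\ge9$ and balanced samples, the black-box threshold is $n^{-1/4-3/(4q)}$. We have not proved optimality when $d_y\le2$, or when the third term alone attains the minimum in $\zeta$. Adaptation to $\beta$ also remains open. Our results are theoretical, and we have not optimized the constants or the number of steps in (1).

## Appendix: Proofs

### A. Proof of Theorem 1

Fix $x$, and let $p_\sigma$ be the density of $U_\sigma$ given $X=x$. Then

$$
p_\sigma(u)=\mathrm E[\varphi_\sigma(u-Y)\mid x],\qquad (f_\sigma p_\sigma)(u)=\mathrm E[\varepsilon\varphi_\sigma(u-Y)\mid x].
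$$

Differentiating the ratio gives $\nabla_uf_\sigma=-\sigma^{-1}\operatorname{Cov}(A,Z_0\mid U_\sigma=u,x)$. Since $Y-Z_0=U_\sigma-(1+\sigma)Z_0$, we obtain $g=\sigma(1+\sigma)\nabla_u f_\sigma$. Using $|dt|=(1+\sigma)^{-2}d\sigma$,

$$
D=\int_0^\infty\sigma^2\,\mathrm E\|\nabla_uf_\sigma\|^2\,d\sigma .
$$

Both $p_\sigma$ and $f_\sigma p_\sigma$ are annihilated by $\partial_\sigma-\sigma\Delta_u$. Therefore

$$
(\partial_\sigma-\sigma\Delta_u)(f_\sigma^2p_\sigma)=-2\sigma p_\sigma\|\nabla_uf_\sigma\|^2 .
$$

Integrate over $\sigma\in[s,s']$, over $x$, and over $u$ against smooth cutoffs $\chi(u/R)$ that increase to one. The Laplacian term is $O(R^{-2})$, because $f_\sigma^2\le1$. Monotone convergence gives

$$
F(s)-F(s')=2\int_s^{s'}\sigma\,\mathrm E\|\nabla_uf_\sigma\|^2\,d\sigma .
$$

Since $\mathrm E[\varepsilon\mid X]=0$, we have $F(s')\le\mathrm E\int|\varphi_{s'}(u-Y)-\varphi_{s'}(u)|\,du\to0$ as $s'\to\infty$. Integrating over $s$ and applying Tonelli's theorem proves the identity.

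Finally, $f_\sigma p_\sigma$ equals $e(1-e)$ times the Gaussian convolution of the difference between the two conditional laws. Gaussian convolution is injective and $0<e<1$ almost surely, so the last claim follows. ∎

### B. Two lemmas

The first lemma uses the information-theoretic argument of Reeves and Pfister (2025). The random grid shift turns their sums into the flow-matching integral.

**Lemma 5.** *Let $\mathrm{KL}_\sigma(x)$ be the Kullback–Leibler divergence of the law of $U_\sigma$ from that of $\widetilde U_\sigma$, given $X=x$. Put $\epsilon_p(x)=\mathrm E[\|\widehat v(W)-v(W)\|^p\mid X=x]^{1/p}$. Then*

$$
\mathrm{KL}_\sigma(x)\le\frac{\mathrm E[\|Y\|^2\mid x]}{2n}+\min\{\sigma^{-1}\epsilon_2(x)^2,\ \sigma^{-1/2}\epsilon_4(x)^2\}.
$$

*Proof.* Condition on $X=x$, and assume that the second moment is finite. Let $\Theta_s=sY+\mathbb B_s$ for an independent Brownian motion $\mathbb B$. The value $\Theta_s$ is sufficient for $Y$ given the path up to time $s$, so $\Theta$ is Markov. Its posterior mean $y_s=\mathrm E[Y\mid\Theta_s]$ is given by the formula for $\widehat y$ with $v$ in place of $\widehat v$. Write $\widehat y_s=\widehat y(s,\Theta_s,x)$.

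Fix the grid. The expected divergence between the true transition at step $l$ and the transition in (1) equals

$$
\tfrac12(s_{l+1}-s_l)\,\mathrm E\|Y-\widehat y_{s_l}\|^2-I(Y;\Theta_{s_{l+1}}\mid\Theta_{s_l}).
$$

Indeed, the first term is the expected divergence when the true transition is also conditioned on $Y$. By sufficiency, the mutual informations sum to $I(Y;\Theta_{\sigma^{-2}})$. The I-MMSE identity [Guo, Shamai and Verdú (2005)] states that this equals $\frac12\int_0^{\sigma^{-2}}\mathrm E\|Y-y_s\|^2ds$.

Every step has length at most $1/n$. Averaged over $\xi$, the first terms therefore sum to at most

$$
\frac{\mathrm E\|Y\|^2}{2n}+\frac12\int_0^{\sigma^{-2}}\mathrm E\|Y-\widehat y_s\|^2ds .
$$

Apply the chain rule, data processing, and convexity of the divergence. By Pythagoras' identity and the substitution $s=t^2/(1-t)^2$,

$$
\mathrm{KL}_\sigma(x)\le\frac{\mathrm E\|Y\|^2}{2n}+\int_0^{1/(1+\sigma)}\frac t{1-t}\,\mathrm E[\|\widehat v-v\|^2\mid T=t]\,dt .
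$$

On this range, $t/(1-t)$ is at most $1/\sigma$, and the integral of its square is also at most $1/\sigma$. The two bounds follow, the second by Cauchy–Schwarz. ∎

For $c\in\mathcal C_j$, define

$$
m_c=\mathrm E[\varepsilon\,\mathbb I\{(U_{\sigma_j},X)\in c\}],\qquad \Gamma_j=\sum_{c\in\mathcal C_j}|m_c| .
$$

The next lemma is an analogue for $D$ of the multiscale bound on Wasserstein distance used by Do Ba et al. (2011).

**Lemma 6.** *If $a$ is sufficiently large in terms of $d_y$, then Assumption 2 implies*

$$
D\le C\Big(\rho_n+\sum_{j=0}^J2^{-j}\Gamma_j\Big).
$$

*Proof.* In this proof, $C_0$ denotes constants depending only on $d_y$. Realize all noise levels together as $U_\sigma=Y+\mathbb B_{\sigma^2}$, and abbreviate $f_\sigma(U_\sigma,X)$ to $f_\sigma$. Then $f_\sigma=\mathrm E[f_s\mid U_\sigma,X]$ for $s<\sigma$.

We use the following contraction inequality. Suppose that $\mathrm ER=0$, that $Z'$ is standard normal and independent of $(R,V)$, and that $V'$ is an independent copy of $V$. Then

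$$
\mathrm E\big\{\mathrm E[R\mid V+\tau Z']^2\big\}\le \mathrm ER^2\cdot\mathrm E\{\exp(\|V-V'\|^2/\tau^2)-1\}. \tag{3}
$$

To see this, let $p$ be the density of $V+\tau Z'$. The conditional mean at $u$ is $\mathrm E[R\{\varphi_\tau(u-V)/p(u)-1\}]$. By Cauchy–Schwarz, the left side of (3) is at most $\mathrm ER^2\cdot\mathrm E\chi^2(N(V,\tau^2I)\,\|\,p)$. Convexity of $\chi^2$ in its second argument gives (3).

*Step 1: large noise.* For $\sigma\ge4$, apply (3) conditionally on $X$, with $V=U_{4\sigma_0}$, $R=f_{4\sigma_0}$ and $\tau^2=\sigma^2-16\sigma_0^2\ge15$. Since $Y$ lies in the unit cube and $4\sigma_0\le1$, the conditional mean of $\exp(\|V-V'\|^2/15)$ is at most $C_0$. Thus $F(\sigma)\le C_0\sigma^{-2}F(4\sigma_0)$. By Theorem 1, $D$ is finite and

$$
D\le C_0\sigma_0^{-1}\int_0^{4\sigma_0}F(\sigma)\,d\sigma . \tag{4}
$$

Monotonicity of $F$ also gives $F(s)\le2D/s$ and $\sum_j\sigma_jF(\sigma_j)\le4D$.

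*Step 2: binning the covariates.* Let $Q$ be the covariate bin of $X$. Its intersection with the unit cube has diameter at most $C\rho_n^{1/(2\beta)}$. The function $\bar F(\sigma)=\mathrm E\{\mathrm E[\varepsilon\mid U_\sigma,Q]^2\}$ is nonincreasing and at most $F(\sigma)$. Apply Assumption 2 to two conditionally independent copies of $X$ given $(T,Z_T,Q)$. This yields

$$
\int_0^\infty\frac{F(\sigma)-\bar F(\sigma)}{(1+\sigma)^2}\,d\sigma=\mathrm E\operatorname{Var}\{f(W)\mid T,Z_T,Q\}\le C\rho_n .
$$

Since $\sigma_J\le\rho_n$, it follows that

$$
\int_0^{4\sigma_0}F(\sigma)\,d\sigma\le C\rho_n+2\sum_{j=0}^J\sigma_j\bar F(2\sigma_j). \tag{5}
$$

*Step 3: tails.* Fix $\sigma>0$. Put $s_i=4^{-i}\sigma$ and

$$
E_i=\{\operatorname{dist}(U_{s_i},[0,1]^{d_y})\ge2^{-i}\},\qquad t_i=\mathrm E[f_{s_i}^2\mathbb I_{E_i}].
$$

By Jensen's inequality and independence of Brownian increments,

$$
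t_i\le\mathrm E[f_{s_{i+1}}^2\mathbb I_{E_i}]\le t_{i+1}+F(s_{i+1})\,P(s_i\|Z_0\|\ge2^{-i-1}).
$$

Markov's inequality with fourth moments bounds the last term by $C_04^{-i}\sigma^3D$. Also $t_i\le P(E_i)\to0$. Summing over $i$ gives

$$
\mathrm E[f_\sigma^2\,\mathbb I\{U_\sigma\notin[-2,2)^{d_y}\}]\le C_0\sigma^3D . \tag{6}
$$

*Step 4: binning the response.* Let $\mathcal F_j$ be generated by the cell of $(U_{\sigma_j},X)$ in $\mathcal C_j$, and put $R=f_{\sigma_j}-\mathrm E[\varepsilon\mid\mathcal F_j]$. Then

$$
\bar F(2\sigma_j)\le\mathrm E\{\mathrm E[\varepsilon\mid U_{2\sigma_j},\mathcal F_j]^2\}
=\mathrm E\{\mathrm E[\varepsilon\mid\mathcal F_j]^2\}+\mathrm E\{\mathrm E[R\mid U_{2\sigma_j},\mathcal F_j]^2\}.
$$

The first term is at most $\Gamma_j$, since $|\varepsilon|\le1$. The box $[-2,2)^{d_y}$ is a union of response bins, each of diameter at most $16\sqrt{d_y}\,2^{-a}\sigma_j$. On these bins, apply (3) conditionally on $\mathcal F_j$, with $V=U_{\sigma_j}$ and $\tau^2=3\sigma_j^2$. On the other bins, use Jensen's inequality and (6). We obtain

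$$
\bar F(2\sigma_j)\le\Gamma_j+C_04^{-a}F(\sigma_j)+C_0\sigma_j^3D .
$$

Substitute this into (5) and (4), recalling that $\sigma_0=2^{-a}$. The result is

$$
D\le C\Big(\rho_n+\sum_j2^{-j}\Gamma_j\Big)+C_02^{-a}D .
$$

Choose $a$ so that the last coefficient is at most $1/2$. ∎

### C. Proof of Theorem 2

Here and in Appendix D, we condition on $\mathcal T$. A group is exhausted with probability at most $C\exp(-cn)$. By coupling with unlimited samples, we may therefore treat the evaluation triples as independent draws from the pooled law.

*Bounds on the tuning parameters.* Since $q\ge7$, we have $\zeta\le3/7$. Also $\rho_n^{-q}\le n^3$ and $2^j\rho_n\le2$. Hence

$$
k_j\le C\rho_n^{-q/2}(2^j\rho_n)^3\le C8^jn^2\rho_n^4,\qquad K_j\le C\min(n^4\rho_n^q,\ 8^jn^2\rho_n^4). \tag{7}
$$

The definitions of $K_j$ and $\zeta$ also give

$$
K_j\ge n^{2/7},\qquad 2^{-j}K_j\ge\tfrac12\min(n^4\rho_n^{q+1},n^2\rho_n^4)\ge\tfrac12n^{2-4\kappa}. \tag{8}
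$$

At most $K_j$ cells of level $j$ are occupied. Therefore $\sum_{c:\,n_c\ge1}\gamma_c^2\le1$ and $\widehat V\le1$. Moreover, $\bar\gamma:=\max_c\gamma_c\le n^{-1/7}$.

*Cell means.* For $c\in\mathcal C_j$, let $I_c$ and $\widetilde I_c$ be the indicators that $(U_{\sigma_j},X)$ and $(\widetilde U_{\sigma_j},X)$ lie in $c$. Put

$$
\bar p_c=\mathrm E[I_c+\widetilde I_c],\qquad b_c=\mathrm E[(e-\widehat e)(X)(I_c-\widetilde I_c)],
$$

and omit cells with $\bar p_c=0$. An index falls in $c$ with probability $\omega_j\bar p_c/2$. The simulated point is independent of $A$ given $X$, so the mean mark in $c$ is

$$
\theta_c=(m_c+b_c)/\bar p_c .
$$

Any two densities satisfy $\int(p-\tilde p)^2/(p+\tilde p)\le2\min\{1,\mathrm{KL}(p\|\tilde p)\}$. Cauchy–Schwarz within each cell, followed by Lemma 5, thus gives

$$
\mathcal B_j:=\sum_{c\in\mathcal C_j}\frac{b_c^2}{\bar p_c}
\le2\,\mathrm E\big[(\widehat e-e)^2(X)\min\{1,\mathrm{KL}_{\sigma_j}(X)\}\big]
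\le C2^{j/2}R_n^2+\frac{\mathrm E\|Y\|^2}{n}. \tag{9}
$$

*Normal approximation.* Condition further on all cell assignments. The marks are then independent, bounded by one, and identically distributed within cells. Let $\tau_c^2$ be their variance in $c$. Let $\xi_c$ and $\xi_c'$ be the sums of $(\eta_i-\theta_c)/\sqrt{n_c}$ over $\mathbb L_c$ and $\mathbb R_c$. Then $S=S_0+S_1+\mu$, where

$$
S_0=\sum_c\gamma_c\xi_c\xi_c',\qquad S_1=\sum_c\gamma_c\sqrt{n_c}\,\theta_c(\xi_c+\xi_c'),\qquad \mu=\sum_c\gamma_cn_c\theta_c^2 .
$$

The variables $S_0$ and $S_1$ are centered and uncorrelated, with

$$
V:=\operatorname{Var}S_0=\sum_{c:\,n_c\ge1}\gamma_c^2\tau_c^4\le1,\qquad \operatorname{Var}S_1\le2\bar\gamma\mu . \tag{10}
$$

Thus $\mathrm E|S-S_0|\le2\mu+\bar\gamma$. Since $\mathrm E\widehat V=\sum_{c:\,n_c\ge1}\gamma_c^2(\tau_c^2+\theta_c^2)^2$ and $\operatorname{Var}\widehat V\le\bar\gamma^2$, we also have $\{\mathrm E(\widehat V-V)^2\}^{1/2}\le2\mu+\bar\gamma$.

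Integrating out $G$ gives $P(\widehat Z\le z)=\mathrm E\Phi(z\sqrt{1+\widehat V}-S)$. We make three replacements in this expression, each uniformly in $z$.

1. Replacing $S$ by $S_0$ costs at most $2\mu+\bar\gamma$.
2. The derivative of $\Phi(z\sqrt{1+u}-s)$ in $u\ge0$ is at most $1+|s|$ in absolute value. By Cauchy–Schwarz, replacing $\widehat V$ by $V$ costs at most $C(\mu+\bar\gamma)$.
3. The summands of $S_0$ are independent, and $\mathrm E|\xi_c\xi_c'|^3\le C$. Since $\Phi'''$ is bounded, Lindeberg's replacement by centered normal variables with the same variances costs at most $C\sum_{c:\,n_c\ge1}\gamma_c^3\le C\bar\gamma$.

After these replacements, the expression equals $\Phi(z)$. The total error is at most $C(\mu+\bar\gamma)$.

So far we have not used $H_0$. Under $H_0$, every $m_c$ is zero. Averaging over the assignments and using (8) and (9),

$$
\mathrm E\mu\le n\max_j\frac{\mathcal B_j}{\sqrt{K_j}}\le Cn^{2\kappa}R_n^2+n^{-1/7}\mathrm E\|Y\|^2 .
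$$

This proves the bound. The unconditional limit follows by bounded convergence. ∎

### D. Proof of Theorem 3

Expectations now include the cell assignments. Let $u_c=\mathrm EN_c=N\omega_j\bar p_c/2$. Since $n_c\ge N_c\mathbb I\{N_c\ge2\}/3$,

$$
\mathrm En_c\ge\tfrac13u_c\{1-(1-u_c/N)^{N-1}\}\ge\frac{u_c^2}{C(1+u_c)}. \tag{11}
$$

We have both $\operatorname{Var}n_c\le\operatorname{Var}N_c\le u_c$ and $\mathrm En_c^2\le\mathrm E[N_c(N_c-1)]\le u_c^2$. Hence $\operatorname{Var}n_c\le C\,\mathrm En_c$.

Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)], so increasing functions of distinct counts have nonpositive covariance. Therefore $\operatorname{Var}\mu\le C\,\mathrm E\mu$. Together with (10) and $\mathrm ES=\mathrm E\mu$, this gives

$$
\operatorname{Var}S\le C(1+\mathrm ES).
$$

Since $\widehat V\le1$, Chebyshev's inequality reduces both claims to showing that $\mathrm ES\to\infty$ in probability with respect to $\mathcal T$.

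All summands of $\mu$ are nonnegative. By (11), for each $j$,

$$
\mathrm ES\ge\frac{n\omega_j^3}{C\sqrt{K_j}}\sum_{c\in\mathcal C_j}\frac{(m_c+b_c)^2}{\bar p_c+1/n}.
$$

Now $\sum_{c\in\mathcal C_j}(\bar p_c+1/n)\le2+k_j/n$ and $\sum_{c\in\mathcal C_j}|b_c|\le\sqrt{2\mathcal B_j}$. Cauchy–Schwarz and (7) yield

$$
\begin{aligned}
\Gamma_j&\le C\sqrt{\mathrm ES}\;\omega_j^{-3/2}K_j^{1/4}\big(n^{-1/2}+k_j^{1/2}n^{-1}\big)+\sqrt{2\mathcal B_j}\\
&\le C\sqrt{\mathrm ES}\;\omega_j^{-3/2}\big\{2^{3j/4}\rho_n+(2^j\rho_n)^{3/2}\big\}+\sqrt{2\mathcal B_j}.
\end{aligned}\tag{12}
$$

*(i)* Multiply (12) by $2^{-j}$ and sum over $j$. The choice of $\omega_j$ ensures that

$$
\sum_{j=0}^J\omega_j^{-3/2}\big\{2^{-j/4}+2^{-(J-j)/2}\big\}\le C .
$$

By (9), $\sum_j2^{-j}\sqrt{\mathcal B_j}\le C(R_n+n^{-1/2})$. Lemma 6 now gives

$$
D\le C\big\{(1+\sqrt{\mathrm ES})\rho_n+R_n\big\}.
$$

The hypotheses therefore force $\mathrm ES\to\infty$ in probability.

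*(ii)* At the limiting group proportion, the signed measure $\mathrm E[\varepsilon\mathbb I\{(Y,X)\in\cdot\}]$ is nonzero. Hence there is a function $\chi$, bounded by one and Lipschitz in the $\phi$-transformed coordinates, such that $\mathrm E[\varepsilon\chi(Y,X)]$ tends to a positive limit. Approximating $\chi$ by a function that is constant on cells gives

$$
\Gamma_j\ge\mathrm E[\varepsilon\chi(Y,X)]-C_\chi\big(2^{-j}+\rho_n^{1/(2\beta)}\big).
$$

Thus $\liminf_n\Gamma_j>0$ for some fixed $j$. For this $j$, Lemma 5 and the first inequality in (9) show that $\mathcal B_j\xrightarrow{p}0$ if either fit is $L^2$-consistent. The coefficient of $\sqrt{\mathrm ES}$ in (12) tends to zero, so $\mathrm ES\to\infty$ in probability. ∎

### E. Proof of Theorem 4

We embed a discrete testing problem into the model and then apply three known devices.

- Rare categories are masked by frequent ones [Batu et al. (2000); Diakonikolas and Kane (2016)].
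- Moments of Poisson intensities are matched, as in tolerant testing [Canonne et al. (2022)].
- Dependence is imitated by fine-scale confounding [Shah and Peters (2020)].

*Step 1: sites.* Let $d=d_x+d_y$. There is a full-rank lattice in $\mathbb R^d$ whose nonzero vectors satisfy $\prod_i|z_i|\ge1$ [Frolov (1976)]. An example is the image of the ring of integers of a totally real field of degree $d$ under its real embeddings. For a large integer $k$, scale this lattice by a small constant times $k^{-1/d}$. We obtain points $(x_i,y_i)\in[1/4,1/2]^d$, $0\le i\le k$, such that

$$
\|x_i-x_{i'}\|^{d_x}\|y_i-y_{i'}\|^{d_y}\ge c/k\qquad(i\ne i'). \tag{13}
$$

Choose cubes $Q_i\subset[0,1]^{d_x}$ around the $x_i$ so small that $\operatorname{dist}(Q_i,Q_{i'})\ge\|x_i-x_{i'}\|/2$. We call $i$ a site. Put $\ell=c_1k^{-2/q}$, where the small constant $c_1$ is chosen in Step 2.

Let $h=d_y+1$, and let $\mathbf e_1$ be the first coordinate vector. At site $i$, the response is $Y=y_i+\ell(I/h)\mathbf e_1$ with $I\sim\operatorname{Bin}(h,1/2)$. Let $B=(-1)^I$, which is a fair sign. Write $\Pi_i$ for the law of $Y$ and $\Pi_i^\pm$ for its law given $B=\pm1$. The supplied fits are $\widehat e=1/2$ and, for $x\in Q_i$, the flow-matching field $\widehat v$ of $\Pi_i$. Set $\widehat v=0$ elsewhere.

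Given site probabilities and values $\vartheta_i\in\{0,\pm1/2\}$, define a law as follows. Draw a site $i$, and draw $X$ uniformly from $Q_i$. Independently of $X$ given the site, draw $(A,B)$ with probabilities

$$
\{1+\vartheta_i(2A-1)B\}/4 , \tag{14}
$$

and then draw $Y$ from $\Pi_i^B$. Call site $i$ *linked* if $\vartheta_i\ne0$, and let $w$ be the total probability of the linked sites. Every such law has $P(A=1)=1/2$ and $(e,v)=(\widehat e,\widehat v)$.

*Step 2: separation and smoothness.* For $x\in Q_i$,

$$
f_\sigma(u,x)=\frac{\vartheta_i}2\Psi_\sigma(u-y_i),\qquad
\Psi_\sigma(u)=\frac{\sum_{l=0}^h(-1)^l\binom hl\varphi_\sigma(u-l\ell\mathbf e_1/h)}{\sum_{l=0}^h\binom hl\varphi_\sigma(u-l\ell\mathbf e_1/h)} .
$$

The second moment of $\Psi_\sigma(U_\sigma-y_i)$ at site $i$ is positive and depends only on $\sigma/\ell$. Theorem 1 therefore gives

$$
D\ge\ell F(\ell)/2\ge cw\ell . \tag{15}
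$$

Put $\varrho=\|u-y_i\|$ and $\tau=\ell(\varrho+\sigma)/\sigma^2$. If $\tau\le1$, then $\ell\le\sigma$, and $\varphi_\sigma(u-y)$ varies by at most a constant factor as $y$ moves along the segment supporting $\Pi_i$. The numerator of $\Psi_\sigma$ is an $h$th finite difference. Bounding it by the $h$th Gaussian derivative, and using $|\Psi_\sigma|\le1$ when $\tau>1$, gives

$$
|\Psi_\sigma(u-y_i)|\le C\min(1,\tau)^h .
$$

Take $x\in Q_i$ and $x'\in Q_{i'}$ with $i\ne i'$, labelled so that $\varrho\ge\|u-y_{i'}\|$. Both values of $f_\sigma(u,\cdot)$ are then bounded in absolute value by $C\min(1,\tau)^h$. Moreover $\|y_i-y_{i'}\|\le2\varrho$, so (13) implies $\|x-x'\|\ge c(k\varrho^{d_y})^{-1/d_x}$. Within a single cube, $f_\sigma$ does not depend on $x$. Thus the inequality in Assumption 2 holds with

$$
H=C(k\varrho^{d_y})^{\beta/d_x}\min(1,\tau)^h\qquad(x\in Q_i).
$$

At $u=U_\sigma$, we have $\varrho\le\ell+\sigma\|Z_0\|$. Since $2\beta d_y/d_x-2h\le-2$,

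$$
\mathrm EH(W)^2\le C(k\ell^{d_y})^{2\beta/d_x}\Big\{\ell+\int_\ell^\infty(\ell/\sigma)^2d\sigma\Big\}\le C(k\ell^{q/2})^{2\beta/d_x}.
$$

This is at most $M^2$ if $c_1$ is small. All laws in Step 1 then satisfy Assumption 2.

*Step 3: imitation by null laws.* Start with any law from Step 1. Cut each linked cube into $2n^3$ equal slabs. Assign the sign $+1$ to a uniformly chosen half of the slabs and $-1$ to the rest. On a slab with sign $s$, set

$$
P(A=1\mid X)=\tfrac12+\tfrac s4,\qquad B=s\operatorname{sign}(\vartheta_i),
$$

and draw $Y$ from $\Pi_i^B$ independently of $A$. For every assignment, this is a null law with $1/4\le e\le3/4$. Given the site, $(A,B)$ still has law (14).

Now average over assignments. Unless two observations share a slab, symmetry makes their slabs uniformly distributed distinct slabs of the respective cubes, whatever their values of $(A,B)$. A slab is shared with probability $O(1/n)$. The averaged law of the two samples is therefore within $O(1/n)$ in total variation of their law in Step 1.

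We next bound the nuisance errors of these null laws. Both vanish outside the linked cubes, so $\|\widehat e-e\|_4\le w^{1/4}$. Inside a linked cube, $v$ and $\widehat v$ are the fields of $\Pi_i^\pm$ and $\Pi_i$. The corresponding posterior means of $Y$ lie in a segment of length $\ell$. Hence $\|\widehat v-v\|\le\ell/(1-t)$.

For $1-t\le\ell\le1/2$, use instead the formula $v=(z-\mathrm E[Z_0\mid W])/t$ and its analogue for $\widehat v$. Jensen's inequality and $\Pi_i^\pm\le2\Pi_i$ bound the fourth moment of $\widehat v-v$, given $T=t$ and $X$, by $C$. Integrating the two bounds over $t$ gives $\|\widehat v-v\|_4^4\le Cw\ell$. Consequently,

$$
R_n\le Cw^{1/2}\ell^{1/4}. \tag{16}
$$

*Step 4: two priors.* Put $\lambda_0=n/k$ and $L=n^{3/2}/k$. We consider two regimes.

In the first, $L\to0$, and we set $\nu=0$.

In the second, we fix an integer $\nu\ge1$, on which constants may depend, and suppose that

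$$
L\to\infty,\qquad L^{1+2/\nu}=o(\sqrt n).
$$

Put $\Lambda=L^{-2/\nu}$, so that $\lambda_0/\Lambda\to0$. For $1\le l\le\nu$, let $\lambda_l=l\Lambda/\nu$, and let $\mathcal L_l$ be the Lagrange basis polynomials for these $\nu$ nodes. Define $\mu_l$ by

$$
\mu_l\lambda_l^2\exp(-\lambda_l)=-\tfrac12\lambda_0^2\exp(-\lambda_0)\,\mathcal L_l(\lambda_0).
$$

Then $|\mathcal L_l(\lambda_0)|\le C$ and $|\mu_l|\le C(\lambda_0/\Lambda)^2$.

In both regimes, put $\mu_0=1/2$ and

$$
\mathcal M_r=\sum_{l=0}^\nu\mu_l\lambda_l^r\exp(-\lambda_l).
$$

In the second regime, Lagrange interpolation gives $\mathcal M_r=0$ for $2\le r\le\nu+1$. For larger $r$, we have $|\mathcal M_r|\le C\lambda_0^2\Lambda^{r-2}$. Reading $\Lambda^0=1$, in both regimes

$$
\sup_{r\ge2}|\mathcal M_r|\le C\lambda_0^2\Lambda^\nu . \tag{17}
$$

Give site $0$ intensity $2n$, and leave it unlinked. Independently assign to each other site one of the following:

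- type $l\in\{0,\dots,\nu\}$ and intensity $\lambda_l$, with probability $|\mu_l|$;
- intensity $1$ and no link, with probability $\lambda_0$;
- intensity $0$, with the remaining probability.

These probabilities are valid for large $n$. Under the *alternative prior*, the types with $\mu_l>0$ are linked. Under the *null prior*, the types with $\mu_l<0$ are linked. Linked sites receive independent fair signs for $\vartheta_i$. Site probabilities are proportional to the intensities.

We bound $w$ by applying Chebyshev's inequality to the numbers of sites of each kind. With probability tending to one, the total intensity lies in $[2n,Cn]$, type $0$ contributes at least $n/4$, and types $1,\dots,\nu$ contribute at most $Cn\lambda_0/\Lambda$. For the last claim, note that the bound $Ck(\lambda_0/\Lambda)^2$ on their expected number diverges.

On this event, $w\ge c$ under the alternative prior. Under the null prior, $w=0$ in the first regime and $w\le CL^{1+2/\nu}n^{-1/2}$ in the second.

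*Step 5: indistinguishability.* Consider the experiment that reveals, at each site, a Poisson number of pairs $(A,B)$ with mean equal to its intensity. Each group receives at least $n/2$ observations with probability tending to one, because of site $0$. From these data, one can generate the two samples of Step 1 by random selection and by drawing $X$ and $Y$ as specified there. This operation does not depend on the prior. It therefore suffices to compare the two Poisson mixtures.

Let $P_r^{\rm u}$ be the law of $r$ pairs at an unlinked site. Let $P_r^{\rm l}$ be their law at a linked site, averaged over its sign. These laws agree for $r\le1$, and $\chi^2(P_r^{\rm l}\|P_r^{\rm u})\le2^r$.

For a site other than $0$, the two mixtures differ on the event of $r$ observations by $\mathcal M_r(P_r^{\rm l}-P_r^{\rm u})/r!$. On the same event, the null mixture dominates $\lambda_0\exp(-1)P_r^{\rm u}/r!$, because of the sites of intensity $1$. By (17), the single-site divergence $\chi_1^2$ satisfies

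$$
k\chi_1^2\le\frac{Ck}{\lambda_0}\sum_{r\ge2}\frac{2^r\mathcal M_r^2}{r!}\le CL^2\Lambda^{2\nu}.
$$

The right side is $CL^2$ in the first regime and $CL^{-2}$ in the second, so it tends to zero in both. By independence across sites, the full divergence is at most $\exp(k\chi_1^2)-1\to0$. Finally, Step 3 replaces the laws drawn from the null prior by laws that satisfy $H_0$, at a cost of $o(1)$ in total variation.

*Step 6: choice of $k$.* By (15), with probability tending to one, the alternative prior has

$$
D\ge c\,n^{-3/q}L^{2/q}.
$$

In the first regime, the null prior has $R_n=0$. Letting $L\to0$ sufficiently slowly proves (i).

In the second regime, (16) shows that, with probability tending to one, the null prior has

$$
R_n\le C\,n^{-\kappa_*}L^{(q+1)/(2q)+1/\nu}.
$$

Taking $\nu=1$ and letting $L\to\infty$ sufficiently slowly proves (ii).

For (iii), put $b_0=2q(\kappa_*-\kappa)/(q+1)$. The hypotheses give $0<b_0<1/2$, and

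$$
\frac{3-2b_0}{q}=\frac{2+4\kappa}{q+1}.
$$

Choose $b\in(0,b_0)$ with $(3-2b)/q<\zeta'$, and take $k=\lceil n^{3/2-b}\rceil$. For a sufficiently large fixed $\nu$, we have $L^{1+2/\nu}=o(\sqrt n)$, $R_n=o(n^{-\kappa})$ and $D\gg n^{-\zeta'}$. This proves (iii). ∎

*Proof of (2).* In Step 1, link sites $1,\dots,k$ and give each probability $1/k$. By Step 2, Assumption 2 holds and $D\ge ck^{-2/q}$ for every choice of signs. Since $\mathrm E[Y-Z_0-v(W)\mid W]=0$,

$$
\mathrm E[g(W)K(W,\cdot)]=\mathrm E[(A-\tfrac12)\{Y-Z_0-v(W)\}K(W,\cdot)]=\sum_{i=1}^k\vartheta_i\Xi_i .
$$

Here the RKHS elements $\Xi_i$ do not depend on the signs and have norm at most $C/k$. The average of $\Delta_n$ over independent fair signs is thus at most $C/k$, so some choice of signs satisfies (2). ∎
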